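# A Hölder-1/2 Threshold for Accelerated Training under Integrable Multiplicative Jacobian Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Simpson-Porco and Grosse model nonlinear training by confining the network Jacobian to the set $(I+M)J(I+N)^\top$ with $\|M\|\le\delta_M$ and $\|N\|\le\delta_N$. We determine when such models admit acceleration. We consider interpolating models with a smooth squared loss and fixed $\delta_M,\delta_N\in(0,1/4]$. The factor $M$ is otherwise arbitrary, and $(I+N)^\top$ is the $\alpha$-Hölder derivative of an unknown change of parameters. For zero-respecting optimizers with exact gradients, the dimension-free cost of halving the loss at condition number $\kappa$ is $\Theta(\kappa^{1/(1+2\alpha)})$ for $0\le\alpha<1/2$ and $\Theta(\sqrt\kappa)$ for $1/2<\alpha\le1$. At $\alpha=1/2$ the bounds differ by one logarithm. The lower bounds also hold for all deterministic first-order methods. For $\alpha>0$, the upper bounds come from a randomized momentum method that also tolerates minibatch noise.

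## 1 Introduction

On a linear model with condition number $\kappa$, momentum reduces the number of training steps from order $\kappa$ to order $\sqrt\kappa$. This fact underlies the predictions of the Noisy Quadratic Model about momentum and batch size (Zhang et al., 2019). A network that learns features has a changing Jacobian, and it is not clear how much of the speedup remains.

Bao, Simpson-Porco and Grosse, cited below as Bao et al., study this question by allowing small multiplicative perturbations on both sides of the Jacobian. For a given optimizer, a semidefinite program then certifies a convergence rate. Their computations favor Nesterov's method over heavy-ball momentum. They leave open whether *any* optimizer keeps the square-root speedup when the perturbation size is fixed and $\kappa$ grows.

We answer this question for nonlinear models whose actual Jacobians lie in their uncertainty set. The answer depends on how regularly the parameter-side perturbation varies. Suppose that the model can fit the data, that its loss is smooth, and that the parameter-side factor is the $\alpha$-Hölder derivative of a change of coordinates. For perturbation sizes in $(0,1/4]$, the optimal number of exact gradient steps needed to halve the loss has order

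$$\kappa^{\max\{1/2,\ 1/(1+2\alpha)\}},$$

up to one logarithm at $\alpha=1/2$. Optimality is over zero-respecting optimizers (Section 2.3) in unrestricted dimension.

Our contributions are the two matching bounds: 1) a momentum method with logarithmically many buffers attains this rate for $\alpha>0$, with no regularity assumed on the output-side perturbation; 2) we construct models on which no zero-respecting or deterministic optimizer does better.

Earlier work gives $\sqrt\kappa$ rates when the gradient aims at a minimizer in fixed coordinates, and a lower bound of order $\kappa$ for general Polyak–Łojasiewicz losses (Section 5). To our knowledge, the intermediate exponents and the threshold are new, as is a lower bound of order $\kappa$ for an arbitrarily small fixed uncertainty set.

The scope of the paper is worst-case complexity. The hard models are constructed for the proof and are not standard architectures.

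## 2 Background

Section 2.1 fixes the training problem, Section 2.2 the class of models, and Section 2.3 the class of optimizers. Appendix A lists the notation.

### 2.1 Problem setup

For a model $f_\theta$ and samples $(x^{(i)},t^{(i)})$, $1\le i\le n$, define

$$r_i(\theta)=n^{-1/2}\big(f_\theta(x^{(i)})-t^{(i)}\big),\qquad \mathcal L(\theta)=\tfrac12\|r(\theta)\|^2 .$$

Training starts at $\theta=0$. Vector norms are Euclidean, and matrices and higher derivatives carry the operator norm.

**Minibatch training.** A gradient query at $\theta$ returns a vector $g$ that satisfies, conditionally on the past,

$$\mathbb E g=\nabla\mathcal L(\theta),\qquad \mathbb E\|g-\nabla\mathcal L(\theta)\|^2\le\nu\,\mathcal L(\theta). \tag{1}$$

Exact gradients have $\nu=0$. The minibatch model of Bao et al. includes each sample independently with probability $\mathcal B/n$. Its variance is $(n/\mathcal B-1)\sum_i r_i^2\|\nabla r_i\|^2$. If $\|\nabla_\theta f_\theta(x^{(i)})\|\le G$, it therefore satisfies (1) with $\nu=2G^2(1/\mathcal B-1/n)$.

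### 2.2 Jacobian uncertainty for a nonlinear model

Fix $\delta_M,\delta_N\in(0,1/4]$, $H>0$ and $\alpha\in[0,1]$.

**Assumption 1 (Uncertainty set).** *The residual $r$ is continuously differentiable and has a zero $\theta^*$, and $\nabla\mathcal L$ is $L$-Lipschitz. For a fixed matrix $J\ne0$ and every $\theta$,*

$$Dr(\theta)=(I+M(\theta))\,J\,(I+N(\theta))^\top,\qquad \|M(\theta)\|\le\delta_M,\quad\|N(\theta)\|\le\delta_N .$$

Let $\sigma$ be the smallest nonzero singular value of $J$, and put

$$\kappa=L/\sigma^2,\qquad R_0=\|r(0)\|/\sigma .$$

We take $\kappa\ge2$ and $R_0>0$. A linear model would have to travel at most $R_0$ to fit the data, so we measure drift on this scale.

**Assumption 2 (Integrable Hölder drift).** *There is a continuously differentiable map $\phi$ with $D\phi=(I+N)^\top$. For all $\theta,\theta'$,*

$$\|N(\theta)-N(\theta')\|\le H\big(\|\theta-\theta'\|/R_0\big)^\alpha .$$

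The optimizer knows $L,\sigma,H,\alpha,\nu$, but not $J,M,N$ or $\phi$. An example of this factorization is a predictor $\langle\phi(\theta),x\rangle$ followed by an activation with slope in $[3/4,5/4]$. The Jacobian may change by a constant fraction of $\|J\|$ during training.

Bao et al. study a linear recursion with matrix $J_k^\top J_k$ and discard second-order perturbation terms. We keep the true gradient $Dr(\theta)^\top r(\theta)$ and make no such approximation.

### 2.3 First-order optimizers

A query returns the loss and its gradient. Following Carmon et al. (2020), an optimizer is *zero-respecting* if its queries and its output are supported on coordinates in which some earlier gradient was nonzero. It may be randomized and nonlinear, and may have unlimited memory. Heavy-ball momentum, Nesterov's method, Adam, and all methods that stay in the span of past gradients are zero-respecting.

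Let $\mathsf T_\alpha(\kappa)$ be the least number of exact queries with which some zero-respecting optimizer guarantees $\mathbb E\mathcal L\le\mathcal L(0)/2$. The guarantee must hold, in every dimension, for every model that satisfies Assumptions 1 and 2 with condition number $\kappa$.

## 3 Optimal convergence under minibatch and nonlinearity

Section 3.1 identifies a descent direction that varies slowly, and Section 3.2 gives an optimizer that tracks it. Section 3.3 gives the lower bound, and Section 3.4 combines the two. All proofs are in Appendix B.

### 3.1 A slowly varying descent direction

The gradient can change abruptly between steps, because it involves both $J$ and $M$. There is nevertheless a descent direction whose regularity depends on neither.

**Lemma 1 (Descent field).** *Under Assumptions 1 and 2, there is a vector field $W$ with*

$$\langle\nabla\mathcal L(\theta),W(\theta)\rangle\ge\mathcal L(\theta),\qquad\|W(\theta)\|\le3\|r(\theta)\|/\sigma. \tag{2}$$

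*If $0<R=\|r(\theta_0)\|/\sigma\le R_0$ and $\theta,\theta'$ lie within $2R$ of $\theta_0$, then*

$$\|W(\theta)-W(\theta')\|\le11(1+H)\,R\,\big(\|\theta-\theta'\|/R\big)^\alpha. \tag{3}$$

### 3.2 Momentum at every time scale

The optimizer cannot evaluate $W$. We let its momentum track $-W$, using one buffer for each dyadic time scale.

Let $\alpha>0$ and $T=2^h$ with $h\ge1$. A *phase* starts at a point $\theta_0$ and sets $R=\|r(\theta_0)\|/\sigma$. For $0\le j\le h$, define

$$S=\sum_{i=0}^h2^{i(1/2-\alpha)},\qquad \eta_j=\frac{\eta\,2^{j(1/2-\alpha)}}S,\qquad \varrho_j=(1-2^{-\alpha})\,2^{-j\alpha}\,\frac RT .$$

> **Multiscale momentum (one phase).** For $k=0,\dots,T-1$:
>
> 1. Reset the buffer $v^j$ to zero for every $j$ such that $T2^{-j}$ divides $k$.
> 2. Draw $\omega_k$ uniformly from $[0,1]$. Query a gradient $g_k$ at $\tilde\theta_k=\theta_k+(1-\omega_k)\sum_jv^j$.
> 3. Replace each $v^j$ by the projection of $v^j-\eta_j\omega_kg_k$ onto the ball of radius $\varrho_j$ about zero. Let $d_k$ be the resulting change in $\sum_jv^j$.
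> 4. Set $\theta_{k+1}=\tilde\theta_k+\omega_kd_k$.
>
> Let $I$ be independent and uniform on $\{0,\dots,T-1\}$. Return whichever of $\theta_0,\theta_T,\tilde\theta_I$ has the smallest loss.

The first phase starts at zero, and each later phase starts at the previous output. A phase uses $T$ gradient queries and three evaluations of the full loss. The method is zero-respecting.

**Theorem 1 (Convergence rate of multiscale momentum).** *Suppose that (1) and Assumptions 1 and 2 hold with $\alpha>0$. Set*

$$c=\frac{1-2^{-\alpha}}{44(1+H)},\qquad \eta=\min\Big\{\frac1{2L},\frac c{2\nu T}\Big\},$$

*where the second entry is omitted if $\nu=0$. Choose $T$ so that*

$$\frac TS\ge4\sqrt{\frac\kappa c},\qquad\frac T{S^2}\ge\frac{16\nu}{c^2\sigma^2}. \tag{4}$$

*Then the expected loss after $i$ phases is at most $(1-c/12)^i\mathcal L(0)$.*

The sum $S$ is bounded for $\alpha>1/2$, equals $h+1$ for $\alpha=1/2$, and is $O(T^{1/2-\alpha})$ for $\alpha<1/2$. With constants depending on $\alpha$ and $H$, condition (4) can thus be met with

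$$T=O\big(\sqrt\kappa+\nu/\sigma^2\big)\ \text{ if }\alpha>\tfrac12,\qquad T=O\big(\kappa^{\frac1{1+2\alpha}}+(\nu/\sigma^2)^{\frac1{2\alpha}}\big)\ \text{ if }\alpha<\tfrac12. \tag{5}$$

### 3.3 Models that force this rate

A heuristic explains the exponent. An optimizer that halves the loss in $T$ steps moves about $R/T$ per step. Over this distance a valley can turn through an angle $T^{-\alpha}$. Correcting the velocity at every step costs about $T\cdot L(RT^{-1-\alpha})^2$ in loss. This fits within the available loss $\sigma^2R^2$ only if $T^{1+2\alpha}\gtrsim\kappa$.

The heuristic ignores optimizers that jump ahead instead of following the valley. The next theorem covers them too.

**Theorem 2 (Lower bound).** *Fix $\delta_M,\delta_N\in(0,1/4]$, $H>0$ and $\alpha\in[0,1]$. There is $c'>0$ such that, for every sufficiently large $\kappa$, some $C^\infty$ model with invertible $J$ satisfies Assumptions 1 and 2 and has the following property. Every point that a zero-respecting optimizer produces from at most*

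$$c'\kappa^{\max\{1/2,\ 1/(1+2\alpha)\}}$$

*exact queries has loss greater than $\mathcal L(0)/2$. The same bound holds for every deterministic first-order optimizer, on a model that depends on the optimizer and whose $J$ has full row rank.*

The construction for $\alpha\le1/2$ hides the one coordinate that must move for the loss to halve. Its partial derivative is canceled, through $N$, by the gradient in a second block of coordinates.

The cancellation needs that gradient to be nonzero wherever the optimizer looks. We arrange this by making it imitate a non-conservative vector field whose zeros are out of reach. A large number of stiff coordinates supply the energy for the imitation, and each query uncovers only a bounded number of them.

### 3.4 The optimal exponent

**Theorem 3 (Optimal rate under Jacobian drift).** *Fix $\delta_M,\delta_N\in(0,1/4]$, $H>0$ and $\alpha\in[0,1]$. For the models and optimizers in the definition of $\mathsf T_\alpha$, as $\kappa\to\infty$,*

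$$\mathsf T_\alpha(\kappa)=\begin{cases}\Theta\big(\kappa^{1/(1+2\alpha)}\big),&0\le\alpha<1/2,\\[2pt] \Theta\big(\sqrt\kappa\big),&1/2<\alpha\le1.\end{cases}$$

*At the threshold, $\mathsf T_{1/2}(\kappa)$ is $\Omega(\sqrt\kappa)$ and $O(\sqrt\kappa\log\kappa)$.*

## 4 Consequences

> Insight 1: a small uncertainty set does not by itself permit acceleration.

If $J$ has full row rank, Assumption 1 alone gives $\|\nabla\mathcal L\|\ge\frac9{16}\sigma\|r\|$. Gradient descent then halves the loss in $O(\kappa)$ steps. By Theorem 2 with $\alpha=0$, no zero-respecting or deterministic method improves this order, however small the fixed positive values of $\delta_M$ and $\delta_N$ are.

> Insight 2: the two sides of the Jacobian play different roles.

Theorem 1 asks nothing of $M$ beyond its size and the smoothness of the loss. Regularity of the change of parameters is enough to restore acceleration. Every positive Hölder exponent gives a polynomial speedup, and every exponent above $1/2$ gives the full speedup.

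> Insight 3: above the threshold, larger batches help until the accelerated rate is reached.

For $\alpha>1/2$, Theorem 1 reduces the expected loss by a factor $\varepsilon\le1/2$ in

$$O\Big(\Big(\sqrt\kappa+\frac{G^2}{\mathcal B\sigma^2}\Big)\log\frac1\varepsilon\Big)$$

minibatch steps. This bound scales as $1/\mathcal B$ up to $\mathcal B\approx G^2/(\sigma^2\sqrt\kappa)$. It is a finite-step bound, and the Jacobian drift acts on the noise as well as on the mean gradient. Bao et al. list both features as future work.

**What is not proved.** We do not show that the noise terms in (5) are optimal, or that the logarithm at $\alpha=1/2$ is necessary. The accelerated bounds use the existence of $\phi$. The lower bounds do not cover randomized methods that fail to be zero-respecting.

## 5 Related work on acceleration without convexity

**Aiming conditions.** Hinder et al. (2020) and Wang & Wibisono (2023) accelerate quasar-convex optimization, which corresponds to the first inequality in (2) with $W$ proportional to $\theta-\theta^*$. Liu et al. (2023) analyze SGD when the gradient aims at the nearest minimizer. Gupta & Wojtowytsch (2025) obtain acceleration under a strong form of that condition, and their discrete-time result assumes an affine projection onto the minimizers. Hermant (2026) studies acceleration under a related gradient aiming condition. In our setting the gradient need not aim at any minimizer, and $W$ is an unknown nonlinear field.

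**Polyak–Łojasiewicz losses.** Yue et al. (2023) prove a lower bound of order $\kappa$ for smooth losses that satisfy the Polyak–Łojasiewicz inequality. Theorem 2 obtains this order for models whose Jacobians stay multiplicatively close to one matrix. Feng & Yuan (2026) prove accelerated local rates for $C^2$ losses. Our bounds count the steps from initialization.

**Hidden convexity.** Fatkhullin et al. (2024) give unaccelerated global rates for convex functions in unknown coordinates. Tyurin et al. (2026) treat locally near-affine changes of coordinates with a Lipschitz Jacobian. Because of $M$, our losses need not be convex in the coordinates $\phi$, and the lower bound uses this freedom.

## 6 Other related work

The control view of optimizers used by Bao et al. goes back to Lessard et al. (2016). Momentum with several time scales appears in Lucas et al. (2019) and, for quadratic problems, in Yarotsky (2025).

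Two ingredients of Theorem 1 come from online learning. One is to choose the step by an online learner and query the gradient at a random point along it (Cutkosky et al., 2023; Zhang & Cutkosky, 2024). The other is to track a moving comparator by adding learners over dyadic blocks (Zhang et al., 2023).

Theorem 2 uses the zero-respecting framework of Carmon et al. (2020). The vector field in Lemma 2 is a smooth and sparse version of a known phenomenon: Lipschitz maps in infinite dimension need not have approximate fixed points (Lin & Sternfeld, 1985). Hirsch et al. (1989) use related fields to prove query lower bounds for fixed points.

## References

X. Bao, J. W. Simpson-Porco, and R. Grosse. A robust control framework for stochastic neural network training. Manuscript.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

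A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

Z. Feng and H. Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516, 2026.

K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. *ICLR*, 2025.

J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022, 2026.

O. Hinder, A. Sidford, and N. S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. *COLT*, 2020.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.

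L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.

P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*, 1985.

C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. *NeurIPS*, 2023.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: stability through passive damping. *ICLR*, 2019.

A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.

J.-K. Wang and A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. *ICLR*, 2023.

D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

P. Yue, C. Fang, and Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.

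G. Zhang et al. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. *NeurIPS*, 2019.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

Z. Zhang, A. Cutkosky, and I. C. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

## A Table of notations

| Symbol | Description |
|---|---|
| $r,\ \mathcal L$ | Residual and squared loss |
| $J,\ \sigma$ | Nominal Jacobian and its smallest nonzero singular value |
| $M,\ N$ | Output-side and parameter-side perturbations |
| $\phi,\ \alpha,\ H$ | Change of parameters, Hölder exponent and Hölder constant |
| $L,\ \kappa$ | Smoothness constant and condition number $L/\sigma^2$ |
| $\mathcal B,\ \nu$ | Batch size and noise level |
| $T,\ \eta_j,\ \varrho_j$ | Phase length, buffer learning rates and buffer radii |
| $e_i$ | The $i$-th coordinate vector |

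## B Deferred proofs

### B.1 Proof of Lemma 1

Since $\|D\phi-I\|\le1/4$, the map $\phi$ is a global diffeomorphism with $\|D\phi^{-1}\|\le4/3$. Let $\Pi$ be the orthogonal projection onto the row space of $J$, and define

$$z(\theta)=\Pi\big(\phi(\theta)-\phi(\theta^*)\big),\qquad W(\theta)=\tfrac32\,D\phi(\theta)^{-1}z(\theta).$$

Fix $\theta$ and put $y=Jz(\theta)$. Parameterize the segment from $\phi(\theta^*)$ to $\phi(\theta)$ by $[0,1]$. Along its preimage under $\phi$, the derivative of $r$ is $(I+M)y$. Hence $\|r(\theta)-y\|\le\|y\|/4$, which gives

$$\sigma\|z\|\le\|y\|\le\tfrac43\|r\|,\qquad\|(I+M)y-r\|\le\tfrac12\|y\|\le\tfrac23\|r\|.$$

It follows that $\langle\nabla\mathcal L,W\rangle=\frac32\langle r,(I+M)y\rangle\ge\frac12\|r\|^2$ and $\|W\|\le\frac83\|r\|/\sigma$. This proves (2).

The map $z$ is $5/4$-Lipschitz, so $\|z\|\le4R$ within distance $2R$ of $\theta_0$. For two such points, put $\Delta=\|\theta-\theta'\|\le4R$. Then

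$$\|W(\theta)-W(\theta')\|\le\tfrac32\Big(\tfrac53\Delta+\tfrac{16}9H(\Delta/R_0)^\alpha\cdot4R\Big).$$

The bounds $\Delta\le4R(\Delta/R)^\alpha$ and $R\le R_0$ now give (3). ∎

### B.2 Proof of Theorem 1

A phase never increases the loss, so $R\le R_0$ in every phase. Condition on the start of a phase and write $\mathcal L_0=\mathcal L(\theta_0)=\sigma^2R^2/2$. We may assume $R>0$.

Let $v_k^j$ and $\bar v_k^j$ be the values of buffer $j$ after lines 1 and 3 of step $k$. Put $v_k=\sum_jv_k^j$ and $\hat g_k=\omega_kg_k$.

**Movement.** Since $\sum_j\varrho_j\le R/T$, we have $\|v_k\|\le R/T$ and $\|d_k\|\le2R/T$. Thus

$$\|\tilde\theta_k-\theta_k\|\le R/T,\qquad\|\theta_{k+1}-\theta_k\|\le2R/T. \tag{6}$$

In particular, all points of the phase lie within $2R$ of $\theta_0$.

**Decomposing the descent field.** A block of level $j$ consists of the $T2^{-j}$ steps that begin at a reset of buffer $j$. For $j<h$, let $a_k^j$ be the iterate at the start of the level-$j$ block containing $k$. Let $a_k^h=\tilde\theta_k$. Define

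$$u_k^0=-\frac cTW(\theta_0),\qquad u_k^j=-\frac cT\big(W(a_k^j)-W(a_k^{j-1})\big)\quad(1\le j\le h).$$

Each $u_k^j$ is constant on the blocks of level $j$, and $\sum_ju_k^j=-(c/T)W(\tilde\theta_k)$. By (6), $\|a_k^j-a_k^{j-1}\|\le4R2^{-j}$. Lemma 1 then gives, for all $0\le j\le h$,

$$\|u_k^j\|\le44c(1+H)\,2^{-j\alpha}R/T=\varrho_j .$$

**One step.** Integration by parts gives

$$\int_0^1\mathcal L(\theta_k+tv_k)\,dt-\mathcal L(\theta_k)=\int_0^1(1-t)\langle\nabla\mathcal L(\theta_k+tv_k),v_k\rangle\,dt .$$

Hence $\mathbb E\mathcal L(\tilde\theta_k)=\mathbb E\mathcal L(\theta_k)+\mathbb E\langle\hat g_k,v_k\rangle$. Smoothness, Young's inequality and $L\le1/(2\eta)$ give

$$\mathcal L(\theta_{k+1})\le\mathcal L(\tilde\theta_k)+\langle\hat g_k,d_k\rangle+\frac{\|d_k\|^2}{2\eta}+\eta\omega_k^2\|g_k-\nabla\mathcal L(\tilde\theta_k)\|^2 .$$

Combining these facts with (1),

$$\mathbb E\mathcal L(\theta_{k+1})\le\mathbb E\Big[\mathcal L(\theta_k)+\langle\hat g_k,v_k+d_k\rangle+\frac{\|d_k\|^2}{2\eta}+\eta\nu\,\omega_k\mathcal L(\tilde\theta_k)\Big]. \tag{7}$$

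Since $\|u_k^j\|\le\varrho_j$, the optimality condition for the projection gives

$$2\eta_j\langle\hat g_k,\bar v_k^j-u_k^j\rangle\le\|v_k^j-u_k^j\|^2-\|\bar v_k^j-u_k^j\|^2-\|\bar v_k^j-v_k^j\|^2 .$$

Since $\sum_j\eta_j=\eta$, Cauchy–Schwarz gives $\|d_k\|^2/\eta\le\sum_j\|\bar v_k^j-v_k^j\|^2/\eta_j$. On every sample path, therefore,

$$\langle\hat g_k,v_k+d_k\rangle+\frac{\|d_k\|^2}{2\eta}\le-\frac cT\langle\hat g_k,W(\tilde\theta_k)\rangle+\sum_j\frac{\|v_k^j-u_k^j\|^2-\|\bar v_k^j-u_k^j\|^2}{2\eta_j}. \tag{8}$$

**Summing over the phase.** For each $j$, the last term of (8) telescopes within each of the $2^j$ blocks. The buffer starts every block at zero, so the total over all $k$ and $j$ is at most

$$\sum_j\frac{2^j\varrho_j^2}{2\eta_j}\le\frac{R^2S^2}{2\eta T^2}\le\frac c8\mathcal L_0 .$$

The last inequality follows from (4) for either value of $\eta$.

Put $\bar{\mathcal L}=T^{-1}\sum_k\mathbb E[\omega_k\mathcal L(\tilde\theta_k)]$. By (1) and (2), $\mathbb E\langle\hat g_k,W(\tilde\theta_k)\rangle\ge\mathbb E[\omega_k\mathcal L(\tilde\theta_k)]$. Summing (7) and using $\eta\nu T\le c/2$ yields

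$$\mathbb E\mathcal L(\theta_T)+\tfrac c2\bar{\mathcal L}\le(1+\tfrac c8)\mathcal L_0 .$$

The returned loss $\mathcal L_+$ is at most $\mathcal L(\theta_T)$. It is also at most $(1-\omega_I)\mathcal L_0+\omega_I\mathcal L(\tilde\theta_I)$, whose mean is $\mathcal L_0/2+\bar{\mathcal L}$. Consequently,

$$(1+\tfrac c2)\,\mathbb E\mathcal L_+\le(1+\tfrac{3c}8)\mathcal L_0 .$$

Since $c\le1$, this gives $\mathbb E\mathcal L_+\le(1-c/12)\mathcal L_0$. Iterating over phases completes the proof. ∎

### B.2 A vector field whose zeros are out of reach

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$.

**Lemma 2.** *There is an absolute constant $C_1$ such that, for every $m\ge1$, there are smooth maps $V,X:\mathbb R^m\to\mathbb R^m$ and $Z_1,\dots,Z_m:\mathbb R^m\to[0,10]$ with the following properties.*

*(a) Every point lies in the supports of at most $C_1$ of the $Z_i$. Moreover, $\operatorname{supp}V_i\subseteq\operatorname{supp}Z_i$ and $V_i\nabla Z_i=V_ie_i$.*

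*(b) The derivatives of $V_i$ and $Z_i$ of orders zero to three are bounded by $C_1$. Those of $X$ of orders zero to two are bounded at $p$ by $C_1/(1+\|p\|)$.*

*(c) If $p_m=0$, then $\langle p-V(p),X(p)\rangle=1$.*

*(d) If $p$ is supported on the first $k$ coordinates, then $V(p)$ and all $\nabla V_i(p)$ and $\nabla Z_i(p)$ are supported on the first $k+2$.*

*Proof.* We first work in the space of square-summable sequences. We create fixed points on the coordinate axes and then cancel them in pairs.

**Creating fixed points.** Choose a smooth function $a$, supported in $[1/2,3]$, such that $t-a(t)$ has exactly the zeros $0,1,2$, all simple. Its slope is negative at $1$ and positive at $2$. Put $a_i=a$ for $i\ge2$. Choose a smooth $a_1$, supported in $[-1,3]$ and equal to $a$ on $[3/2,\infty)$, such that $t-a_1(t)$ vanishes only at $2$. Define

$$A_i(p)=\chi\big(10^4(\|p\|^2-p_i^2)\big)\,a_i(p_i)\,e_i,\qquad A=\sum_iA_i .$$

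On the support of $A_i$, the other coordinates have total norm below $0.015$, so these supports are disjoint. A fixed point of $A$ must lie on an axis, and $A(0)\ne0$. The fixed points are therefore $2e_i$ for $i\ge1$ and $e_i$ for $i\ge2$.

**Canceling them.** Let $\Omega\subset\mathbb R^2$ be the open $1/10$-neighborhood of the segment from $(2,0)$ to $(0,1)$. Identify $\mathbb R^2$ with $\operatorname{span}(e_i,e_{i+1})$. On $\overline\Omega$, the field $\Phi(p)=p-A(p)$ takes values in this plane and is the same for every $i$. For $i=1$, this uses the fact that a point of $\overline\Omega$ with $|p_2|<0.015$ has $p_1>3/2$.

The zeros of $\Phi$ in $\overline\Omega$ are $(2,0)$, of index $+1$, and $(0,1)$, of index $-1$. Its winding number around the segment is zero. Viewed as a complex-valued function, it thus has a smooth logarithm off the segment.

Multiply this logarithm by a smooth cutoff that is zero near the segment and one near $\partial\Omega$, and exponentiate. The result $\tilde\Phi$ has no zeros and equals $\Phi$ near $\partial\Omega$. Let $b=\Phi-\tilde\Phi$, extended by zero, and set

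$$P_i(p)=\chi\big(10^4(\|p\|^2-p_i^2-p_{i+1}^2)\big)\,b(p_i,p_{i+1})\in\operatorname{span}(e_i,e_{i+1}),\qquad V=A+\sum_iP_i .$$

The support of $P_i$ lies within $0.115$ of the segment $[2e_i,e_{i+1}]$. Distinct segments are at least $1/\sqrt5$ apart, so these supports are disjoint.

On the support of $P_i$, the only other terms that can be nonzero are $A_i$ and $A_{i+1}$. A fixed point of $V$ there would lie in the plane and be a zero of $\tilde\Phi$, which is impossible. A fixed point elsewhere would be a fixed point of $A$. Each of these lies in a copy of $\Omega$, where $p-V(p)=\tilde\Phi(p)\ne0$. Hence $V$ has no fixed point.

**A uniform bound.** On $\operatorname{supp}A_i\cup\operatorname{supp}P_i$, the quantity $\|p-V(p)\|$ is a positive continuous function of $p_{i-1},p_i,p_{i+1}$ and the norm of the remaining coordinates. These numbers range over a compact set, and both the function and the set are the same for all $i\ge3$. Outside all the supports, $V(p)=0$, and $p$ is bounded away from zero because $A_1(0)\ne0$. Thus $\|p-V(p)\|\ge c_0$ everywhere, for an absolute constant $c_0>0$.

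**The remaining maps.** Restrict $V$ to $\mathbb R^m$ and keep its first $m$ components. The discarded components vanish when $p_m=0$, so the uniform bound still holds at such points. Choose a smooth positive function $\vartheta$ on $[0,\infty)$ with $\vartheta(t)=t$ for $t\ge c_0^2$, and put

$$X(p)=\frac{p-V(p)}{\vartheta(\|p-V(p)\|^2)} .$$

This gives (c). Define $Z_1(p)=(p_1+5)\chi(\|p\|^2/12)$ and, for $i\ge2$,

$$Z_i(p)=(p_i+5)\,\chi(\|p\|^2/12)\,\Big(1-\chi\big(10(p_{i-1}^2+p_i^2+p_{i+1}^2)\big)\Big),$$

where $p_{m+1}=0$.

On $\operatorname{supp}V_i$ we have $\|p\|^2<12$ and, if $i\ge2$, also $p_{i-1}^2+p_i^2+p_{i+1}^2\ge1/4$. So $Z_i=p_i+5>0$ near that support. On $\operatorname{supp}Z_i$ with $i\ge2$, we have $\|p\|^2\le24$ and $p_{i-1}^2+p_i^2+p_{i+1}^2\ge1/10$. This bounds the overlap and proves (a).

Each $V_i$ and $Z_i$ is one of finitely many fixed smooth functions of $p_{i-1},p_i,p_{i+1},\|p\|^2$, and vanishes for $\|p\|\ge5$. Together with (a), this gives (b). For $i\ge2$, both functions vanish near every point with $p_{i-1}=p_i=p_{i+1}=0$. This gives (d). ∎

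### B.3 Proof of Theorem 2

Any smooth map $r$ is the residual of a model with zero targets, so it suffices to construct $r$.

**The case $\alpha>1/2$.** A standard linear chain suffices. On $\mathbb R^m$, take the residuals $r_0=\theta_1-1$ and $r_i=\sqrt m(\theta_{i+1}-\theta_i)$ for $1\le i<m$, with $M=N=0$. Cauchy–Schwarz gives $|\theta_i-1|^2\le(2-1/m)\|r\|^2$. Hence $\sigma^2\ge1/(2m)$. We may take $L=5m$, so the condition number is at most $10m^2$.

Each query uncovers at most one new coordinate. After fewer than $m$ queries we still have $\theta_m=0$, and thus $\|r\|^2>1/2=\|r(0)\|^2/2$. Take $m=\lfloor\sqrt{\kappa/10}\rfloor$.

**Setup for $\alpha\le1/2$.** Let $\gamma>0$ be a small constant and $K$ a large integer. Below, $C$ denotes absolute constants and $C_\gamma$ denotes constants that depend only on $\gamma$. Put

$$\ell=\gamma^6,\qquad\ell_1=\ell/K,\qquad\rho=\gamma\ell_1^{1+\alpha},\qquad m=2K+3,$$

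and take $V,X,Z_i$ from Lemma 2.

Fix a smooth nondecreasing function $\Gamma$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $\tau(t)=t\chi(t)$ and $\beta(t)=\frac12t^2\chi(t)$.

Write the parameters as $\theta=(\ell s,\ell p,\rho u)$, where $s\in\mathbb R$, $p\in\mathbb R^m$ and $u=(u_{ij})\in\mathbb R^{10Km}$ with $1\le i\le m$ and $1\le j\le10K$.

**Step 1: the parameter side.** Define $\phi(\theta)=(\ell s,\ell q,\rho w)$ by

$$q=p+\gamma^4\tau(s)X(p),\qquad w_{ij}=u_{ij}+\chi(\rho u_{ij}/\ell_1)\,\Gamma\big(KZ_i(p)-j+1\big). \tag{9}$$

Call $(i,j)$ *exposed* at $p$ if $0<KZ_i(p)-j+1<1$. By Lemma 2(a), at most $C_1$ pairs are exposed at any point. For every other pair, all derivatives of $w_{ij}$ that involve $p$ vanish at that point. The first and second derivatives of $w$ therefore consist of a diagonal part in $u$ and at most $C_1$ further components.

This structure and Lemma 2(b) give the following bounds on derivatives with respect to $\theta$.

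| Map | First derivative | Second derivative |
|---|---|---|
| $\ell(q-p)$ | $C\gamma^4$ | $C\gamma^{-2}/(1+\lVert p\rVert)$ |
| $\rho(w-u)$ | $C\rho/\ell_1=C\gamma\ell_1^\alpha$ | $C\rho/\ell_1^2=C\gamma\ell_1^{\alpha-1}$ |

A map bounded by $\lambda_0$ and with Lipschitz constant $\lambda_1$ has $\alpha$-Hölder constant at most $2\lambda_0^{1-\alpha}\lambda_1^\alpha$. Since $4-6\alpha\ge1$, the matrix $N=(D\phi-I)^\top$ satisfies

$$\|N(\theta)\|\le C\gamma,\qquad\|N(\theta)-N(\theta')\|\le C\gamma\|\theta-\theta'\|^\alpha. \tag{10}$$

**Step 2: the output side.** Define

$$J=\operatorname{diag}\Big(1,\ \frac\gamma\ell I,\ \frac\gamma{\rho\sqrt K}I\Big),\qquad y=J\phi(\theta)-e_1=\big(\ell s-1,\ \gamma q,\ \gamma w/\sqrt K\big).$$

Then $\sigma=1$ and $\|J\|^2\le C_\gamma K^{1+2\alpha}$.

Regard $s,q,w$ as affine functions of $y$. Put $C_2=20C_1+2$ and

$$B_i=\frac1K\sum_j\Gamma(w_{ij})-Z_i(q),\qquad\Sigma=\frac1K\sum_{i,j}\beta(w_{ij}),\qquad\Psi=\sum_iB_i\langle\nabla V_i(q),X(q)\rangle,$$

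$$E(y)=\gamma^2\chi(4\ell s)\Big[\sum_iV_i(q)B_i-C_2\,\tau(\Sigma/C_2)\Big]-\gamma\ell\,\tau(s)\,\tau(\Psi/\gamma). \tag{11}$$

As functions of $(q,w/\sqrt K)$, the quantities $\sum_iV_iB_i$, $\Psi$ and $\tau(\Sigma/C_2)$ have value, gradient and Hessian bounded by $C$. For the first two, this follows from Lemma 2(a,b) and the fact that the sum in $B_i$ has $10K$ terms. For the third, $\Sigma$ is nonnegative with bounded Hessian, so $\|\nabla\Sigma\|^2\le C\Sigma$, and $\tau$ has compact support.

It follows that, with derivatives taken in $y$,

$$|E|\le C\gamma^2,\qquad\|\nabla E\|\le C\gamma,\qquad\|\nabla^2E\|\le C_\gamma. \tag{12}$$

On the support of $E$ we have $|\ell s|\le1/2$, and hence $\|y\|\ge1/2$. For small $\gamma$ we may therefore define the smooth map

$$\psi(y)=y\sqrt{1+2E(y)/\|y\|^2},$$

with $\psi(y)=y$ off that support. By (12), $\|D\psi-I\|\le C\gamma$.

The model is $r(\theta)=\psi(y(\theta))$. Its Jacobian is $D\psi\,J\,D\phi$, and its loss is

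$$\mathcal L(\theta)=F(y(\theta)),\qquad F(y)=\tfrac12\|y\|^2+E(y).$$

For small $\gamma$, the map $\phi$ is a diffeomorphism. So $y=0$ is attained, and $r$ has a zero. At $\theta=0$ we have $s=0$, $q=0$ and $\|w\|^2\le CK$. Thus

$$\mathcal L(0)\le\tfrac12+C\gamma^2,\qquad\mathcal L(\theta)\ge\tfrac12-C\gamma^2\quad\text{whenever }s=0. \tag{13}$$

Now fix $\gamma$ small enough, depending only on $\delta_M,\delta_N,H$. Then $R_0\le2$, and the norm bounds of Assumption 1 and all of Assumption 2 hold. By (13), every point with $s=0$ has loss greater than $\mathcal L(0)/2$.

**Step 3: smoothness.** The Hessian of $\mathcal L$ is

$$Dy^\top(\nabla^2F)\,Dy+\langle\nabla_qF,D^2q\rangle+\sum_{i,j}\frac{\partial F}{\partial w_{ij}}D^2w_{ij}.$$

The first term has norm at most $C_\gamma K^{1+2\alpha}$. The second has norm at most $C_\gamma$, because $\|\nabla_qF\|\le C(1+\|p\|)$ and $\|D^2q\|\le C_\gamma/(1+\|p\|)$.

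For the third term, (11) gives $|\partial F/\partial w_{ij}|\le C(1+|w_{ij}|)/K$. Also $\|D^2w_{ij}\|\le C/\ell_1^2$, and this derivative vanishes unless $|w_{ij}|\le3\ell_1/\rho$. By the structure noted in Step 1, the whole sum has norm at most

$$\frac{C}{K\rho\ell_1}\le C_\gamma K^{1+\alpha}.$$

Hence $\nabla\mathcal L$ is globally $C_\gamma K^{1+2\alpha}$-Lipschitz. For large $\kappa$, we can choose $K$ of order $\kappa^{1/(1+2\alpha)}$ so that Assumption 1 holds with $L=\kappa$.

**Step 4: the coordinate $s$ stays hidden.** Say that a point is *at stage $k$* if $s=0$, the vector $p$ is supported on the first $2k$ coordinates, and $u$ has at most $C_1k$ nonzero entries. Consider such a point with $k+1\le c_1\gamma K$, where $c_1$ is a small absolute constant. Then $q=p$ and $p_m=0$.

If $u_{ij}=0$ and $(i,j)$ is not exposed, then (9) gives $w_{ij}=1$ for $j\le KZ_i(p)$ and $w_{ij}=0$ otherwise. Hence $|B_i|\le(C_1k+1)/K$. At most $10C_1K+C_1k$ entries of $w$ are nonzero, and $\beta\le2$. For small $c_1$ we obtain

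$$|\Psi|\le\gamma,\qquad\Sigma\le C_2 .$$

All arguments of $\tau$ in (11) therefore lie in $[-1,1]$, where $\tau(t)=t$ and $\tau'(t)=1$. Using $V_i\nabla Z_i=V_ie_i$, we find

$$\nabla_qF=\gamma^2\Big(p-V(p)+\sum_iB_i\nabla V_i(p)\Big), \tag{14}$$

$$\frac{\partial F}{\partial w_{ij}}=\frac{\gamma^2}K\Big(w_{ij}-\beta'(w_{ij})+V_i(p)\Gamma'(w_{ij})\Big). \tag{15}$$

The derivative in $s$ has three contributions: one from $(\ell s-1)^2/2$, one through $q$, and one from the last term of (11). By (14) and Lemma 2(c),

$$\frac{\partial\mathcal L}{\partial s}=-\ell+\gamma^4\langle\nabla_qF,X(p)\rangle-\ell\Psi=-\ell+\ell(1+\Psi)-\ell\Psi=0 .$$

Expression (15) vanishes when $w_{ij}\in\{0,1\}$. So $\partial\mathcal L/\partial u_{ij}$ can be nonzero only if $u_{ij}\ne0$ or $(i,j)$ is exposed. A query thus uncovers at most $C_1$ new entries of $u$.

Finally, $\nabla_p\mathcal L$ is the sum of (14) and a linear combination of the vectors $\nabla Z_i(p)$. By Lemma 2(d), it is supported on the first $2k+2$ coordinates.

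By induction, every point that a zero-respecting optimizer produces from $k\le c_1\gamma K$ queries is at stage $k$. This holds for every realization of its randomness. Such a point has $s=0$, so its loss exceeds $\mathcal L(0)/2$. This proves the zero-respecting bound.

**Deterministic optimizers.** We use the following reduction from Carmon et al. (2020, proof of Proposition 1). For any deterministic first-order optimizer, smooth function $\mathcal L$ and finite horizon, there is a matrix $U$ with orthonormal columns with this property: when the optimizer runs on $\mathcal L(U^\top\cdot)$, the images of its points under $U^\top$ form a zero-respecting sequence for $\mathcal L$ up to that horizon.

The model $r(U^\top\theta)$ has nominal Jacobian $JU^\top$, which has full row rank, and change of parameters $U\phi(U^\top\theta)+(I-UU^\top)\theta$. It satisfies Assumptions 1 and 2 with the same constants. The zero-respecting bound therefore applies to the given optimizer. ∎

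### B.4 Proof of Theorem 3

The lower bounds are Theorem 2.

For $\alpha>0$, run $\lceil12/c\rceil$ phases of multiscale momentum with $\nu=0$. Theorem 1 and (5) give the stated upper bounds when $\alpha\ne1/2$. When $\alpha=1/2$, we have $S=1+\log_2T$, so (4) holds with $T=O(\sqrt\kappa\log\kappa)$.

For $\alpha=0$, inequality (2) gives $\|\nabla\mathcal L\|^2\ge\sigma^2\mathcal L/18$. Each step of gradient descent with learning rate $1/L$ then multiplies the loss by at most $1-1/(36\kappa)$. It halves the loss in $O(\kappa)$ steps. ∎
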